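# How Large May the Working Models of a Targeted CARA Trial Be? A Necessary and Sufficient Condition for Symmetric Convex Models, With an Application to the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zheng, Chambaz and van der Laan (2015) proved a central limit theorem for a targeted minimum loss estimator (TMLE) in a covariate-adjusted, response-adaptive (CARA) trial. They impose entropy conditions on two working models, one for the response and one for the randomization scheme. We determine how far these conditions can be weakened for models that are nested, uniformly bounded and convex on the logit scale.

If the conditional variance of the response is bounded away from zero, it suffices that each model have a local Rademacher critical radius of order $o(n^{-1/4})$. Our main results are two converses, which hold model by model. Take any such model that is symmetric and whose radius tends to zero but is not $o(n^{-1/4})$. If it is used to learn the randomization scheme, the central limit theorem fails in an explicit trial with a constant, mis-specified response model, although the design converges to the Neyman optimum. If it is used for the response, with ties broken equivariantly, the theorem fails in an explicit trial with one omitted binary covariate.

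For the LASSO with a fixed $\ell^1$ radius and $p_n$ basis functions of smoothness $\alpha$ on $[0,1]^d$, the earlier theory requires $\alpha>d/2$. We show that for $0<\alpha\le d/2$ the central limit theorem holds for all such dictionaries exactly when $\log p_n=o(n^{\alpha/d})$.

## 1 Introduction

### 1.1 The size of the working models in a targeted CARA trial

In a CARA trial, a patient's probability of treatment depends on her covariates and on the data collected before her arrival. Zheng, Chambaz and van der Laan (2015), hereafter ZCL, learn this probability by two empirical risk minimizations. The first fits the conditional response. The second uses the residuals to approach the variance-minimizing Neyman design. The treatment effect is then estimated by a TMLE that reuses both fits on the whole sample. ZCL show that it is asymptotically Gaussian, even under a mis-specified response model, provided both working models obey bracketing entropy conditions.

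These conditions could be artifacts of the proof. The randomization probabilities are known, so there is no product of nuisance errors to control. Uniform bounds also ignore the fact that the procedure selects one particular element of each model. The condition on the design model looks especially dispensable, since every scheme is chosen before the patient to whom it applies is seen.

We show that the conditions can be weakened, and we locate the point beyond which they cannot. Let $\delta_n$ be the larger of the two critical radii. We work with nested, bounded, convex models such that $\delta_n\to0$, and with conditional variances bounded away from zero.

1. The TMLE has error $O_P(n^{-1/2}+\delta_n^2)$, and its confidence intervals are valid if $\delta_n=o(n^{-1/4})$ (Theorem 1).
2. This condition is necessary for *every* symmetric design model (Theorem 2). One response law and one constant response model witness all the failures. The TMLE overstates the effect by an amount of exact order $\delta_n^2$ as soon as $n^{1/4}\delta_n\to\infty$.
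3. It is also necessary for *every* symmetric response model, when ties between minimizers are broken equivariantly (Theorem 3).

Both converses use a mis-specified response model. They concern the procedure of ZCL and are not minimax lower bounds.

### 1.2 Literature review

Targeted inference in CARA trials was developed by Chambaz and van der Laan (2014), ZCL, and Chambaz, Zheng and van der Laan (2017). Bibaut et al. (2021a) give maximal inequalities for weighted risk minimization under sequential bracketing conditions. Zhang and van der Laan (2025) study a TMLE based on the average design, with covering conditions on both models. All these conditions are sufficient ones. They can be avoided by changing the estimator, through cross-validation for independent data (Zheng and van der Laan, 2011) or through fits that use only the past (Bibaut et al., 2021b).

For independent data, the sufficiency of a critical radius $o(n^{-1/4})$ without sample splitting is known; see Chernozhukov et al. (2021) and the account in Chen, Syrgkanis and Austern (2022). Theorem 1 is a counterpart for adaptive trials. The radius $n^{-1/4}$ already appears in Giné and Zinn (1984). Chen, Syrgkanis and Austern show that stable algorithms can dispense with the condition. Theorem 3 shows that, under mis-specification, logistic risk minimization over a bounded symmetric convex class cannot.

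The bias caused by evaluating a fit on its own training data has been studied for particular learners. These include least squares and series regression (Newey and Robins, 2018; Cattaneo, Jansson and Ma, 2019; Lei and Ding, 2021), wavelet projections (McGrath and Mukherjee, 2022) and gradient descent in the proportional regime (Jain, Braun and Imaizumi, 2026). We know of no earlier converse valid for each member of a general family of models, nor of one for the model from which the design is learned.

Our proofs borrow localization from Bartlett, Bousquet and Mendelson (2005). The idea that a localized supremum describes risk minimization from below as well as from above is found in Bartlett and Mendelson (2006) and Chatterjee (2014). Lemma 1 is a variant of the vector contraction inequality of Maurer (2016). Lemma 2 symmetrizes one observation at a time, in the manner of Rakhlin, Sridharan and Tewari (2015).

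### 1.3 Organization of the article

Section 2 describes the procedure and states the theorems, and Section 3 comments on them. Section 4 presents the three propositions on which they rest. Section 5 treats the LASSO and Section 6 is a discussion. The proofs are in the appendix.

## 2 An exact condition for valid targeted inference

### 2.1 Data and parameter

Patient $i$ contributes $O_i=(W_i,A_i,Y_i)$, with $A_i\in\{0,1\}$ and $Y_i\in[0,1]$. The covariate $W_i$ has law $\mu$ and is independent of the past. The treatment is drawn from $g_i(\cdot|W_i)$, where the scheme $g_i$ is a function of $O_1,\dots,O_{i-1}$. The response is drawn from a fixed conditional law with mean $Q_0(A_i,W_i)$. The parameter is
$$\psi_0=E[Q_0(1,W)-Q_0(0,W)].$$
We write $s=2A-1$, $Z_i=g_i(A_i|W_i)$ and $P_n\varphi=n^{-1}\sum_{i\le n}\varphi(O_i,Z_i)$.

### 2.2 Working models, sampling and inference

Both models are given on the logit scale. The response model $\mathcal F_n$ consists of functions $f(a,w)$. The design model $\mathcal H_n$ consists of functions $h(w)$, each of which defines the scheme $\gamma_h(a|w)=\operatorname{expit}((2a-1)h(w))$. Given a reference scheme $g^r$, put
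$$K_n(f)=P_n\,\frac{g^r}{Z}\{\log(1+e^f)-Yf\},\qquad N_n(f,h)=P_n\,\frac{(Y-\operatorname{expit}f)^2}{Z\,\gamma_h}.$$
We start with $g_1=g^r$. For $n\ge2$,
$$f_n\in\arg\min_{\mathcal F_n}K_{n-1},\qquad h_n\in\arg\min_{\mathcal H_n}N_{n-1}(f_n,\cdot),\qquad g_n=\gamma_{h_n}.$$

For $\vartheta=(f,h,\epsilon)$, define
$$Q_\vartheta(a,w)=\operatorname{expit}\Big(f(a,w)+\epsilon\,\frac{2a-1}{\gamma_h(a|w)}\Big),\tag{1}$$
$$S_n(\vartheta)=P_n\,\frac sZ(Y-Q_\vartheta),\qquad D_\vartheta=\frac sZ(Y-Q_\vartheta)+Q_\vartheta(1,W)-Q_\vartheta(0,W).$$
Let $\epsilon_n$ be the root of the decreasing function $S_n(f_n,h_n,\cdot)$, or $0$ if there is none, and set $\vartheta_n=(f_n,h_n,\epsilon_n)$. The TMLE, its variance estimator and the studentized statistic are
$$\psi_n^*=P_n[Q_{\vartheta_n}(1,W)-Q_{\vartheta_n}(0,W)],\qquad \Sigma_n=P_n(D_{\vartheta_n}-\psi_n^*)^2,\qquad T_n=\sqrt{n/\Sigma_n}\,(\psi_n^*-\psi_0).$$
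By *coverage* we mean $P(|T_n|\le z)$ for an arbitrary fixed $z>0$.

This is the procedure (7)–(11), (20) of ZCL with the logistic loss, up to two details. They randomize the first patient with a fair coin. They also confine $\epsilon_n$ to a compact interval, which makes no asymptotic difference when the limit of $\epsilon_n$ is interior to it. Throughout, we assume that empirical and population risks attain their minima, that minimizers are chosen measurably, and that the classes are pointwise separable.

### 2.3 The critical radius

Let $\mathcal T$ be a bounded convex class of functions of $w$ with values in $\mathbb R^q$. Put $\|t\|^2=E|t(W)|^2$ and $\mathcal T^\circ=(\mathcal T-\mathcal T)/2$. We call $\mathcal T$ *symmetric* if $\mathcal T=-\mathcal T$, in which case $\mathcal T^\circ=\mathcal T$. Let $\eta_1,\eta_2,\dots$ be independent and uniform on $\{-1,1\}^q$, and independent of the covariates. Define
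$$\Omega_n(r)=\sup_{t\in\mathcal T^\circ,\ \|t\|\le r}\ \frac1n\sum_{i=1}^n\langle\eta_i,t(W_i)\rangle,\qquad \omega_n(r)=E\,\Omega_n(r),$$
$$\delta_n(\mathcal T)=\inf\{r>0:\omega_n(r)\le r^2\}.$$
The function $\omega_n$ is concave and $\omega_n(r)/r$ is non-increasing. Hence
$$\omega_n(r)\le r\delta\quad\text{whenever } r\ge\delta\ge\delta_n(\mathcal T),\ \delta>0,\tag{2}$$
and $\omega_n(\delta)=\delta^2$ if $\delta=\delta_n(\mathcal T)>0$. By (2), the critical radius of a product of classes is at most the sum of their radii. We regard $f\in\mathcal F_n$ as the map $w\mapsto(f(0,w),f(1,w))$.

### 2.4 Asymptotics

Set $\delta_n=\max\{\delta_n(\mathcal F_n),\delta_n(\mathcal H_n)\}$. We use the following assumptions.

**C1.** The sequences $(\mathcal F_n)$ and $(\mathcal H_n)$ are non-decreasing and each class is convex. Their elements and $\operatorname{logit}g^r$ are bounded in absolute value by a constant $M\ge1$.

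**C2.** $\operatorname{Var}(Y|A,W)\ge\sigma^2$ for some $\sigma>0$.

**C3.** $\delta_n=o(1)$.

**C3\*.** $\delta_n=o(n^{-1/4})$.

**Theorem 1** (sufficiency). *Under C1–C3, the scheme $g_n$ converges in $L^2(\mu)$, in probability, to a deterministic scheme, and $\psi_n^*-\psi_0=O_P(n^{-1/2}+\delta_n^2)$. If C3\* holds too, then $T_n$ converges in law to $\mathcal N(0,1)$.*

**Theorem 2** (necessity for every symmetric design model). *Let $\mu$ be arbitrary. Let $Y$ be binary, with $Q_0(1,\cdot)=3/5$ and $Q_0(0,\cdot)=2/5$. Take $\mathcal F_n=\{0\}$ and any symmetric classes $\mathcal H_n$ such that C1 and C3 hold.*

*Then $g_n$ converges to the Neyman design, which is the balanced one. The statistic $T_n$ converges in law to $\mathcal N(0,1)$ if and only if C3\* holds. If $n^{1/4}\delta_n\to\infty$, then the coverage tends to $0$, and for constants $c,C>0$ depending only on $M$,*
$$P\big(c\,\delta_n^2\le\psi_n^*-\psi_0\le C\delta_n^2\big)\to1.$$

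For the second converse, let $W=(X,V)$, where $X$ has an arbitrary law and $V$ is an independent fair sign. Given $0<\theta\le1/4$, let
$$Y=\tfrac12+\theta B,\qquad B\in\{-1,1\},\qquad E(B|A,W)=\frac V2+\frac s6.\tag{3}$$
Let $g^r(1|W)$ be $1/3$ if $V=1$ and $2/3$ if $V=-1$, and take $\mathcal H_n=\{\operatorname{logit}g^r(1|\cdot)\}$. The response model will ignore $V$, so that $f_n$ is an unweighted logistic fit of $Y$ on $(A,X)$.

We call this fit *equivariant* if it depends only on the triples $(X_i,A_i,Y_i)$ and changes sign when every $Y_i$ is replaced by $1-Y_i$. For a symmetric class, this holds if the minimizer is unique or if the one of least norm is chosen.

**Theorem 3** (necessity for every symmetric response model). *There is $\theta>0$, depending only on $M$, with the following property. In the trial just described, let $\mathcal F_n$ be any symmetric classes of functions of $(A,X)$ such that C1 and C3 hold, and let the fit be equivariant.*

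*Then $T_n$ converges in law to $\mathcal N(0,1)$ if and only if C3\* holds. If $n^{1/4}\delta_n\to\infty$, then the coverage is at most $1/2+o(1)$, and for some $c>0$ depending only on $M$,*
$$\liminf_n P\big(\psi_n^*-\psi_0\le-c\,\delta_n^2\big)\ge\tfrac12.$$

## 3 Comments on Section 2

### 3.1 On the assumptions

By (2) and the monotonicity of $\omega_n$, C3\* is equivalent to $\sqrt n\,\omega_n(n^{-1/4})\to0$ for both models. The bracketing maximal inequality (van der Vaart, 1998, Lemma 19.36), applied at radius of order $n^{-1/4}$, shows that assumptions A5\* and A6\* of ZCL imply it.

The implication is strict. Their assumptions force the union of the models to be totally bounded, whereas Corollary 1 below allows $o(\sqrt n)$ orthogonal functions of equal norm. Theorem 1 also needs no assumption on the convergence of projections. In exchange it requires convexity and C2, which ZCL do not.

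The responses in Theorems 2 and 3 take two values, whereas ZCL write their likelihood with a density on $(0,1)$. The procedure makes no use of that density.

### 3.2 On the failure caused by the design model

The Neyman loss is linear in $1/\gamma_h$, and $1/\gamma_h$ is also the direction of the fluctuation (1). Minimizing the loss makes $1/g_n$ too small, on average, at the treatments that were actually given. The fluctuation compensates with too large an $\epsilon_n$. The substitution step then applies this $\epsilon_n$ to both treatments of every patient, which inflates the effect.

Convergence diagnostics would not reveal the problem. In Theorem 2, the design converges to the optimal one and the targeted regression converges to $Q_0$. Had the design been frozen at any single member of the model, Theorem 1 would have applied.

This failure has a simple remedy, which is to replace $\gamma_h$ by $g^r$ in (1). Then $h$ disappears from Steps 3 and 4 of the proof of Proposition 1, and the design model need only satisfy $\delta_n(\mathcal H_n)\to0$.

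### 3.3 On the failure caused by the response model

That remedy does nothing for Theorem 3, where $g_n=g^r$ already. The data there are independent, so the theorem also applies to the ordinary full-sample TMLE with a known propensity score. The same proof, with $\epsilon$ set to $0$ throughout, gives the same conclusion for the augmented inverse-probability-weighted estimator $P_nD_{(f_n,h_n,0)}$.

## 4 Building blocks of the theorems

Because of the weights $1/Z$, the conditional expectations of the summands of $K_n$, $N_n$ and $S_n$ given the past do not depend on the past. Call them $K$, $N$ and $S$. Let $\bar f_n$ minimize $K$ over $\mathcal F_n$, let $\bar h_n$ minimize $N(\bar f_n,\cdot)$ over $\mathcal H_n$, and let $\bar\epsilon_n$ be the root of $S(\bar f_n,\bar h_n,\cdot)$. With $\bar\vartheta_n=(\bar f_n,\bar h_n,\bar\epsilon_n)$, define $L_n$ and $R_n$ by
$$L_n=P_nD_{\bar\vartheta_n}-\psi_0,\qquad \psi_n^*-\psi_0=L_n+R_n.$$
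We abbreviate "with probability tending to one" to w.h.p.

**Proposition 1** (expansion). *Assume C1–C3. Then $\bar\vartheta_n$ converges in $L^2(\mu)$ to some $(\bar f,\bar h,\bar\epsilon)$, and $\|g_n-\gamma_{\bar h}\|\to0$ in probability. There is $\Sigma>0$ such that $\Sigma_n\to\Sigma$ in probability and $\sqrt nL_n\to\mathcal N(0,\Sigma)$ in law.*

*Moreover, let $\delta=\delta(n)\ge\delta_n$ satisfy $\delta\to0$ and $n\delta^2\to\infty$, possibly along a subsequence. Then, for a constant $C$ depending only on $M$ and $\sigma$, w.h.p.,*
$$\|\vartheta_n-\bar\vartheta_n\|\le C\delta\qquad\text{and}\qquad|R_n|\le C\delta^2.$$

The next two propositions show that the bound on $R_n$ is attained.

**Proposition 2** (overfitting of the design). *In the setting of Theorem 2, there is $c>0$ depending only on $M$ such that $R_n\ge c\,\delta_n^2$ w.h.p., along any subsequence on which $n\delta_n^2\to\infty$.*

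**Proposition 3** (overfitting of the response). *In the setting of Theorem 3, with $\theta$ small enough in terms of $M$, there are a constant $c>0$ depending only on $M$ and symmetrically distributed variables $U_n$ such that $R_n\le U_n-c\,\theta\delta_n^2$ w.h.p., along any subsequence on which $n\delta_n^2\to\infty$.*

## 5 Example: the LASSO-based trial

A *dictionary* is a sequence of functions $\phi_1,\phi_2,\dots$ on $[0,1]^d$ with $|\phi_j|\le1$. It is *$\alpha$-smooth* if it is bounded in the Hölder norm of order $\alpha$. Given a non-decreasing sequence of integers $p_n\ge2$, put
$$\mathcal L_n=\Big\{\sum_{j\le p_n}\beta_j\phi_j:\ \|\beta\|_1\le M\Big\}.$$
This is the design model in Section 5 of ZCL. Their response model gives each arm its own coefficients under a common $\ell^1$ constraint. It lies between $\mathcal L_n\times\{0\}$ and $\mathcal L_n\times\mathcal L_n$, so its critical radius lies between $\delta_n(\mathcal L_n)$ and $2\delta_n(\mathcal L_n)$. Both models are convex and symmetric.

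Corollary 2 of ZCL allows any $p_n$ when $\alpha>d/2$. The next result covers the remaining range.

**Corollary 1** (thresholds for the LASSO).

*(i) Let $0<\alpha\le d/2$. If $\log p_n=o(n^{\alpha/d})$, then $\delta_n(\mathcal L_n)=o(n^{-1/4})$ for every $\alpha$-smooth dictionary and every $\mu$. Otherwise there is an $\alpha$-smooth dictionary for which, under the uniform law, $\delta_n(\mathcal L_n)$ tends to $0$ but is not $o(n^{-1/4})$.*

*(ii) If $p_n=o(\sqrt n)$, then $\delta_n(\mathcal L_n)=o(n^{-1/4})$ for every dictionary and every $\mu$. Otherwise, provided $\log p_n=o(n)$, the cosine dictionary under the uniform law has a radius that tends to $0$ but is not $o(n^{-1/4})$.*

*In the positive cases, $T_n\to\mathcal N(0,1)$ in the LASSO-based trial under C2. In the negative cases, this convergence fails both when the dictionary is used for the design as in Theorem 2 and when it is used for the response as in Theorem 3.*

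Thus the condition $\alpha>d/2$ cannot be relaxed, even to $\alpha=d/2$, if $p_n$ is left unrestricted. On the other hand, any positive smoothness suffices for a dictionary of polynomial size.

## 6 Discussion

For bounded symmetric convex models with vanishing critical radius, the robustness of the ZCL procedure to mis-specification has an exact price. Each model must have critical radius $o(n^{-1/4})$. There is no trade-off between the two, since in each converse the other model is a singleton.

We have not treated non-convex models. Nor do we claim that C3\* is necessary when the response model is correct, or for every choice of $g^r$ in Theorem 3. Weaker conditions may suffice in those cases.

## A Appendix

We write
$$\mathbb M_n\varphi=\frac1n\sum_{i\le n}\big\{\varphi(O_i,Z_i)-E[\varphi(O_i,Z_i)\mid O_1,\dots,O_{i-1}]\big\}.$$
When $\varphi$ has a random index, the index is substituted after the expectations are computed. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $M$ and $\sigma$.

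Under C1, $Z$ is bounded away from $0$ and $1$ and the losses are bounded. Hence $f_n$ and $h_n$ minimize $K_n$ and $N_n(f_n,\cdot)$ up to $C/n$.

Let $\Lambda(x)=\operatorname{expit}(x)-1/2$. This function is odd, increasing, and concave on $[0,\infty)$. It satisfies $\Lambda'=1/4-\Lambda^2$ and $|\Lambda''|\le\Lambda'$.

### A.1 Main proofs

**Proof of Proposition 1.** Put $m_f=E[(Y-\operatorname{expit}f)^2|A,W]\ge\sigma^2$. Then
$$N(f,h)=\sum_{a}E\big[m_f(a,W)(1+e^{-(2a-1)h(W)})\big],\qquad S(\vartheta)=\psi_0-E[Q_\vartheta(1,W)-Q_\vartheta(0,W)].$$
The risks $K$ and $N(f,\cdot)$ are strongly convex on functions bounded by $M$. Since the models are convex, for $f\in\mathcal F_n$ and $h\in\mathcal H_n$,
$$K(f)-K(\bar f_n)\ge c\|f-\bar f_n\|^2,\qquad N(\bar f_n,h)-N(\bar f_n,\bar h_n)\ge c\|h-\bar h_n\|^2.\tag{4}$$
By C2, $|\psi_0|\le1-2\sigma^2$, so $\bar\epsilon_n$ exists and $|\bar\epsilon_n|\le C$. For bounded $\epsilon$, the map $S$ is Lipschitz in $(f,h)$ and satisfies $\partial_\epsilon S\le-c$.

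*Step 0: the projections converge.* The sequence $K(\bar f_n)$ is non-increasing and bounded. Taking $f=\bar f_m$ with $m\le n$ in (4) shows that $(\bar f_n)$ is Cauchy. Call its limit $\bar f$.

Now $N(\bar f_n,\cdot)\to N(\bar f,\cdot)$ uniformly, so $N(\bar f,\bar h_n)$ tends to the infimum of $N(\bar f,\cdot)$ over $\bigcup_n\mathcal H_n$. Taking $h=\bar h_m$ in (4) shows that $(\bar h_n)$ is Cauchy. The properties of $S$ then give the convergence of $\bar\epsilon_n$.

In Steps 1 to 4, $\delta$ is as in the statement. We apply Lemma 2 to $\mathcal F_n$, to $\mathcal F_n\times\mathcal H_n$, and to the product of the latter with a bounded interval of constants. An interval has critical radius at most $n^{-1/2}$, so each of these classes has radius at most $3\delta$ for large $n$.

*Step 1: the response fit.* Let $r=C_1\delta$ and suppose $\|f_n-\bar f_n\|>r$. Let $f$ be the point of the segment $[\bar f_n,f_n]$ at distance $r$ from $\bar f_n$. The convexity of $K_n$, (4) and Lemma 2 give, on an event that holds w.h.p.,
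$$C/n\ge K_n(f)-K_n(\bar f_n)\ge cr^2-Cr\delta.$$
This is impossible for large $C_1$. So $\|f_n-\bar f_n\|\le C_1\delta$ w.h.p., and $C_1$ depends only on $M$.

*Step 2: the design fit.* By the Cauchy–Schwarz inequality, replacing $\bar f_n$ by $f_n$ changes $N(\cdot,h)-N(\cdot,\bar h_n)$ by at most $C\|f_n-\bar f_n\|\,\|h-\bar h_n\|$. Let $r=C_2\delta$ with $C_2\ge C_1$, and suppose $\|h_n-\bar h_n\|>r$. For the point $h$ of $[\bar h_n,h_n]$ at distance $r$ from $\bar h_n$, we get as before
$$C/n\ge N_n(f_n,h)-N_n(f_n,\bar h_n)\ge cr^2-Cr\delta.$$
Hence $\|h_n-\bar h_n\|\le C_2\delta$ w.h.p. for large $C_2$.

*Step 3: the fluctuation.* Let $r=C_3\delta$ with $C_3\ge C_2$, and put $\vartheta^\pm=(f_n,h_n,\bar\epsilon_n\pm r)$. W.h.p., $\mp S(\vartheta^\pm)\ge cr-C\delta$. Chebyshev's inequality at $\bar\vartheta_n$ and Lemma 2 for the increments give
$$(S_n-S)(\vartheta^\pm)=O_P(n^{-1/2}+\delta^2)=o_P(\delta).$$
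For large $C_3$, the function $S_n(f_n,h_n,\cdot)$ therefore changes sign on $[\bar\epsilon_n-r,\bar\epsilon_n+r]$ w.h.p. Its root exists and lies in that interval.

*Step 4: the remainder.* When the root exists, $\psi_n^*=P_nD_{\vartheta_n}$. For each fixed $\vartheta$, the conditional mean of $D_\vartheta(O_i,Z_i)$ given the past is $\psi_0$. Thus $R_n=\mathbb M_n(D_{\vartheta_n}-D_{\bar\vartheta_n})$, and Lemma 2 gives $|R_n|\le C\delta^2$ w.h.p. Applied to $|D_\vartheta-D_{\bar\vartheta_n}|$, the lemma also gives
$$P_n|D_{\vartheta_n}-D_{\bar\vartheta_n}|\le C\delta\quad\text{w.h.p.}\tag{5}$$

*Step 5: the linear term.* Take $\delta=\max(\delta_n,n^{-1/3})$. By Steps 0 and 2, $\|g_n-\gamma_{\bar h}\|\to0$ in probability, and hence in mean.

The variables $D_{\bar\vartheta_n}(O_i,Z_i)-\psi_0$, $i\le n$, form a bounded martingale difference array. The conditional variance of the $i$th is a Lipschitz function of $(\bar\vartheta_n,g_i)$ in $L^2(\mu)$, and it is at least $\sigma^2$. The average of these variances therefore converges in probability to a constant $\Sigma>0$. The martingale central limit theorem gives the limit of $\sqrt nL_n$. Chebyshev's inequality gives $P_n(D_{\bar\vartheta_n}-\psi_0)^2\to\Sigma$, and then (5) and the consistency of $\psi_n^*$ give $\Sigma_n\to\Sigma$. □

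**Proof of Proposition 2.** Write $\delta=\delta_n$. Here $N(0,h)=\frac12E[1+\cosh h(W)]$, so $\bar h_n=0$. The root $\bar\epsilon_n=\bar\epsilon$ solves $\Lambda(2\bar\epsilon)=1/10$, that is, $\bar\epsilon=\frac12\log\frac32\in(1/5,1/4)$. By Proposition 1, $\epsilon_n\in[1/5,1/4]$ w.h.p. Put
$$G_n(h)=P_n\frac{1-e^{-sh}}Z,\qquad w_n=P_n\frac1Z,\qquad I_n=P_n\frac{s(Y-1/2)}Z.$$
Since $(Y-1/2)^2$ is constant and $1/\gamma_h=1+e^{-sh}$, the function $h_n$ maximizes $G_n$ over $\mathcal H_n$ up to $C/n$.

*Step 1: the design overfits.* We realize the trial as follows. First draw all the pairs $(\eta_i,W_i)$ of Section 2.3, with $q=1$. Then, successively and with $\pi_i=g_i(1|W_i)$, draw $A_i$ from the Bernoulli law with parameter $\pi_i+\eta_i\pi_i(1-\pi_i)$, and draw $Y_i$ as usual.

The parameter lies in $[0,1]$, and $\eta_i$ is centered and independent of $W_i$ and the past. So the law of the trial is unchanged. Given all the pairs and the past, the variable
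$$\xi_i=\frac{s_i}{Z_i}=\frac{A_i-\pi_i}{\pi_i(1-\pi_i)}$$
has mean $\eta_i$. By Lemma 3, w.h.p. there is $t\in\mathcal H_n$ with $P_n\xi t\ge\delta^2/2$ and $P_nt^2\le C\delta^2$.

For $0<\lambda\le1$ we have $\lambda t\in\mathcal H_n$. As $1-e^{-x}\ge x-Cx^2$ on $[-M,M]$, we get $G_n(\lambda t)\ge\lambda\delta^2/2-C\lambda^2\delta^2$. Choosing a small constant $\lambda$ and using $n\delta^2\to\infty$ gives
$$G_n(h_n)\ge c\,\delta^2\quad\text{w.h.p.}\tag{6}$$

*Step 2: the fluctuation overshoots.* The equation $S_n(\vartheta_n)=0$ reads
$$I_n=P_n\big[Z^{-1}\Lambda\big(\epsilon_n(1+e^{-sh_n})\big)\big].$$
On $[0,\infty)$, the function $\Lambda$ lies below its tangent at $2\epsilon_n$. Therefore
$$I_n\le w_n\Lambda(2\epsilon_n)-\epsilon_n\Lambda'(2\epsilon_n)\,G_n(h_n).\tag{7}$$

*Step 3: substitution does not undo this.* We claim that for $0\le\epsilon\le1/4$ and all real $x$,
$$\Lambda(\epsilon(1+e^{x}))+\Lambda(\epsilon(1+e^{-x}))\ge2\Lambda(2\epsilon).\tag{8}$$
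The second derivative of $x\mapsto\Lambda(\epsilon(1+e^x))$ is at least $\epsilon e^x(1-\epsilon e^x)\Lambda'(\epsilon(1+e^x))$. So this function is convex for $x\le\log4$, which proves (8) when $|x|\le\log4$. When $|x|>\log4$, monotonicity and concavity bound the left side from below by
$$\Lambda(5\epsilon)+\Lambda(\epsilon)\ge\Lambda(6\epsilon)\ge4\epsilon\Lambda(3/2)\ge\epsilon\ge2\Lambda(2\epsilon).$$
This proves the claim.

The TMLE $\psi_n^*$ is the empirical mean of the left side of (8) at $\epsilon=\epsilon_n$ and $x=h_n(W)$. Also $w_n=2+O_P(n^{-1/2})$. Combining (6), (7) and (8), we get w.h.p.
$$\psi_n^*\ge2\Lambda(2\epsilon_n)\ge2I_n/w_n+c\,\delta^2.$$
Finally, $Q_{\bar\vartheta_n}=Q_0$, so $L_n=I_n-w_n/10$. Hence $2I_n/w_n-\psi_0=2L_n/w_n=L_n+O_P(1/n)$. Since $1/n=o(\delta^2)$, the result follows. □

**Proof of Proposition 3.** Write $\delta=\delta_n$. In this proof $c$ and $C$ depend only on $M$, while the $O_P$ and $o_P$ terms are for fixed $\theta$.

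The observations are independent and identically distributed. The treatment is a fair coin and $E(V|A)=-s/3$. By (3), $E(B|A)=0$. Hence $X$, $A$ and $B$ are independent and $B$ is a fair sign. Put $b=sB$. From $E(1/Z\mid A)=2$ and $E(B/Z\mid A)=s/3$, we get
$$E(1/Z\mid X,A,B)=2+b/3.\tag{9}$$

Since $K_n(f)=\log2+P_n[\log\cosh(f/2)-\theta Bf]$, we have $\bar f_n=0$. The root $\bar\epsilon_n=\bar\epsilon$ solves $\Lambda(3\bar\epsilon)+\Lambda(3\bar\epsilon/2)=\psi_0=\theta/3$, so $0<\bar\epsilon\le C\theta$.

For $f\in\mathcal F_n$, put $x=sf(A,X)$ and $y=-sf(1-A,X)$. For a function $\chi$ of two variables, put
$$\Delta\chi=\chi(y,1-Z)-(1/Z-1)\,\chi(x,Z).$$
Summing over the two treatments shows that $E(\Delta\chi\mid W)=0$ for each fixed $f$. Moreover,
$$D_\vartheta=\theta b/Z+\Delta\chi_\epsilon,\qquad\text{where }\chi_\epsilon(u,z)=\Lambda(u+\epsilon/z).$$
From now on, $x$ and $y$ are evaluated at $f=f_n$. Step 1 of the proof of Proposition 1 and Lemma 2 give $\|f_n\|\le C\delta$ and $P_nx^2\le C\delta^2$ w.h.p.

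*Step 1: freezing the fluctuation.* By the mean value theorem, replacing $\epsilon_n$ by $\bar\epsilon$ changes $P_nD_{\vartheta_n}$ by $(\bar\epsilon-\epsilon_n)P_n\Delta\partial_\epsilon\chi_\epsilon$ at some intermediate $\epsilon$. The first factor is $O_P(\delta)$. The second is a centered empirical mean. It is $O_P(n^{-1/2})$ at $(f,\epsilon)=(0,\bar\epsilon)$, and its increment from there is $O_P(\delta^2)$ by Lemma 2. The product is $o_P(\delta^2)$. Thus
$$R_n=P_n\Delta\chi+o_P(\delta^2),\qquad \chi(u,z)=\Lambda(u+\bar\epsilon/z)-\Lambda(\bar\epsilon/z).$$

*Step 2: isolating an odd term.* Define $\rho$ by
$$\chi(u,z)=\Lambda(u)-\frac{\bar\epsilon}z\Lambda(u)^2+\rho(u,z).$$
We bound the contributions of the three terms, starting from the last.

We have $\rho(0,z)=0$. Since $\Lambda''=-2\Lambda\Lambda'$,
$$|\partial_u\rho|=\big|\Lambda'(u+\bar\epsilon/z)-\Lambda'(u)-(\bar\epsilon/z)\Lambda''(u)\big|\le C\theta^2.$$
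Lemma 2 then gives $|P_n\Delta\rho|\le C\theta^2\delta^2$ w.h.p.

The image under $\Delta$ of the middle term is at most $Cx^2$, because its part involving $y$ is non-positive.

For the first term,
$$\Delta\Lambda=\{\Lambda(y)-\Lambda(x)\}-\frac b3\Lambda(x)-\Big(\frac1Z-2-\frac b3\Big)\Lambda(x).$$
Condition on all the triples $(X_i,A_i,B_i)$, which determine $f_n$. By (9), the last summand is then centered and independent across patients. Its empirical mean is $O_P(\delta/\sqrt n)=o_P(\delta^2)$.

Set $U_n=P_n\{\Lambda(y)-\Lambda(x)\}$. Changing the sign of every $B_i$ preserves the law of the triples and, by equivariance, changes the sign of $U_n$. So $U_n$ is symmetrically distributed. Using $b\Lambda(x)\ge bx/4-Cx^2$, we obtain w.h.p.
$$R_n\le U_n-\tfrac1{12}P_nbx+CP_nx^2+C\theta^2\delta^2+o_P(\delta^2).\tag{10}$$

*Step 3: the regression overfits.* Realize the triples by drawing $\eta_i=(\eta_{i,0},\eta_{i,1})$, $X_i$ and $A_i$ independently and setting $B_i=\eta_{i,A_i}$. The vector $\xi_i=2B_i(1-A_i,A_i)$ has conditional mean $\eta_i$ given $(\eta_i,X_i)$. By Lemma 3, applied with $X$ as the covariate, w.h.p. there is $t\in\mathcal F_n$ with $P_nBt(A,X)\ge\delta^2/4$ and $P_nt(A,X)^2\le C\delta^2$.

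Comparing $K_n(f_n)$ with $K_n(\lambda\theta t)$, for a small constant $\lambda$, gives w.h.p.
$$P_n[\theta bx-\log\cosh(x/2)]\ge c\,\theta^2\delta^2.$$
As $\log\cosh(x/2)\ge cx^2$ on $[-M,M]$, it follows that
$$P_nbx\ge c\,\theta\delta^2+\frac c\theta P_nx^2.$$
Insert this in (10). If $\theta$ is small enough in terms of $M$, the terms $CP_nx^2$ and $C\theta^2\delta^2$ are absorbed, and $R_n\le U_n-c\,\theta\delta^2$ w.h.p. □

**Proof of Theorems 1, 2 and 3.** Theorem 1 is Proposition 1 with $\delta=\max(\delta_n,n^{-1/3})$. Both examples satisfy C2, so it also gives the "if" parts of Theorems 2 and 3.

In Theorem 2, we found $\bar h_n=0$, and the balanced scheme is the Neyman design because the two arms have equal variances. If C3\* fails, there is a subsequence on which $\sqrt n\delta_n^2\ge\kappa>0$. On it, Proposition 2 gives $T_n\ge\sqrt{n/\Sigma_n}\,L_n+c\kappa$ w.h.p. Then $\liminf P(T_n>0)>1/2$, which rules out a standard normal limit. If $n^{1/4}\delta_n\to\infty$, then $L_n=o_P(\delta_n^2)$. Propositions 1 and 2 give the two-sided bound, and $T_n\to\infty$ in probability.

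In Theorem 3, suppose that $\sqrt n\delta_n^2\ge\kappa>0$ on a subsequence and that $T_n\to\mathcal N(0,1)$. By Proposition 3, w.h.p. on this subsequence,
$$\sqrt nU_n\ge\sqrt n(\psi_n^*-\psi_0)-\sqrt nL_n+c\,\theta\kappa.$$
The right side is tight and the left side is symmetric, so the left side is tight. Pass to a joint limit $U\ge G_1-G_2+c\,\theta\kappa$, where $U$ is symmetric and each of $G_1,G_2$ is a centered Gaussian. The negative part of $U$ is integrable, so $U$ is integrable with mean zero. Taking expectations gives $0\ge c\,\theta\kappa$, a contradiction.

If $n^{1/4}\delta_n\to\infty$, the remaining claims follow from $L_n=o_P(\delta_n^2)$ and $P(U_n\le0)\ge1/2$. □

**Proof of Corollary 1.** Here the constants may also depend on $\alpha$, $d$, the Hölder bound and the sequence $(p_n)$.

*Positive cases.* For (ii), apply Lemma 4(a) with the span of $\phi_1,\dots,\phi_{p_n}$. For (i), piecewise Taylor polynomials provide, for each $k\ge1$, a space of dimension at most $Ck$ that approximates every $\phi_j$ uniformly within $Ck^{-\alpha/d}$. So
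$$\delta_n^2(\mathcal L_n)\le C\Big(\frac kn+k^{-\alpha/d}\sqrt{\frac{\log p_n}n}\Big).$$
If $\log p_n=o(n^{\alpha/d})$, the choice $k=\lceil\lambda\sqrt n\rceil$ gives $\limsup\sqrt n\,\delta_n^2(\mathcal L_n)\le C\lambda$ for every $\lambda>0$.

*Negative case of (ii).* Let $\phi_j(w)=\cos(2\pi jw_1)$. Lemma 4(a) with the zero space shows that $\delta_n(\mathcal L_n)\to0$. With $k=\min(p_n,\lceil\sqrt n\rceil)$, the class $\mathcal L_n$ contains all the functions $(M/k)\sum_{j\le k}\pm\phi_j$. Their squared norm is $M^2/(2k)$. Along a subsequence, $k$ has the order of $\sqrt n$, and Lemma 4(b) gives $\delta_n^2(\mathcal L_n)\ge cn^{-1/2}$.

*Negative case of (i).* There is $0<\lambda\le1$ such that $\log_2p_n\ge\lambda n^{\alpha/d}$ for infinitely many $n$. Take such an $n$, large. Let $k$ be the least power of $2^d$ with $k\ge\sqrt n$, and let $J$ be the largest power of $2$ with $J\le\lambda n^{\alpha/d}/2$. Because $\alpha\le d/2$, the ratio $m=k/J$ is an integer power of $2$. Let $(H_{j\nu})$ be a Hadamard matrix of order $m$.

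Fix a non-zero smooth function $\zeta$ with compact support in $(0,1)^d$ and $|\zeta|\le1$. Cut $[0,1]^d$ into $k$ equal cubes, labelled $(l,\nu)$ with $l\le J$ and $\nu\le m$. Let $\zeta_{l\nu}$ be the copy of $\zeta$ shrunk onto cube $(l,\nu)$, with its height unchanged. The $k$ functions
$$e_{lj}=\sum_{\nu\le m}H_{j\nu}\zeta_{l\nu},\qquad l\le J,\ j\le m,$$
are orthogonal, bounded by $1$, and have squared norm $\|\zeta\|^2/J$. Consider the block of functions
$$k^{-\alpha/d}\sum_{l\le J}\pm e_{lj},\qquad j\le m,\ \text{all choices of signs}.$$
They are bounded in the Hölder norm of order $\alpha$, uniformly in $n$. Their number is $m2^J\le k\sqrt{p_n}=o(p_n)$.

Place this block at positions in $(p_n/2,p_n]$. Do so along a subsequence sparse enough for these ranges to be disjoint, and fill the other positions with the constant $1$. The resulting dictionary is $\alpha$-smooth. All the classes $\mathcal L_n$ lie in one Hölder ball, which is totally bounded in the supremum norm, so $\delta_n(\mathcal L_n)\to0$.

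Averaging over $j$ shows that, on the subsequence, $\mathcal L_n$ contains $Mm^{-1}k^{-\alpha/d}\sum_{l,j}\pm e_{lj}$ for all choices of the $k$ signs. These functions have squared norm
$$M^2\|\zeta\|^2J\,k^{-1-2\alpha/d}\ge cn^{-1/2}.$$
Lemma 4(b) gives $\delta_n^2(\mathcal L_n)\ge cn^{-1/2}$.

ZCL normalize their basis functions to have supremum norm exactly $1$. To comply, replace each $\phi$ in the block by the pair $(\phi\pm1)/\|\phi\pm1\|_\infty$. The denominators lie in $[1,2]$, and $\phi$ is a combination of the pair with coefficients of $\ell^1$ norm at most $2$. Only the constants change.

The statements on $T_n$ follow from Theorems 1–3. □

### A.2 Useful technical results

We use two published inequalities.

**Contraction** (Ledoux and Talagrand, 1991, proof of Theorem 4.12). Let $\Psi\ge0$ be convex and non-decreasing, let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\varphi(0)=0$, and let $\eta_0$ be a fair sign. For every bounded set of pairs $(a,x)\in\mathbb R^2$,
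$$E\Psi\big(\sup\{a+\eta_0\varphi(x)\}\big)\le E\Psi\big(\sup\{a+\eta_0x\}\big).$$

**Variance of a supremum** (Klein and Rio, 2005, Corollary 1.1). Let $\Gamma$ be the supremum of a countable family of sums $\sum_i\varphi_i(X_i)$, where the $X_i$ are independent and the summands are centered and bounded by $1$. If each sum has variance at most $v$, then $\operatorname{Var}\Gamma\le v+2E\Gamma$.

In Lemmas 2 and 3, $\mathcal T$ is a convex class of $\mathbb R^q$-valued functions with $q\le4$ and coordinates bounded by $M$. The constants in this subsection depend only on $M$. The variance inequality and (2) give
$$\operatorname{Var}\Omega_n(r)\le Cr^2/n\qquad\text{for } r\ge\delta_n(\mathcal T),\ r>0.\tag{11}$$

**Lemma 1.** *Let $\Psi$ and $\eta_0$ be as above, and let $\eta$ be uniform on $\{-1,1\}^q$. Consider a bounded set of pairs $(a,x)\in\mathbb R\times\mathbb R^q$. Let $\varphi$ be $\ell$-Lipschitz on a set containing $0$ and all these $x$, with $\varphi(0)=0$. Then*
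$$E\Psi\big(\sup\{a+\eta_0\varphi(x)\}\big)\le E\Psi\big(\sup\{a+2\sqrt q\,\ell\langle\eta,x\rangle\}\big).$$

*Proof.* As $\eta_0$ takes two values, it suffices to treat a set of two pairs $(a,x)$ and $(a',x')$.

There is a vector $v$ of length $2$ with $|\langle v,u\rangle|\ge|u|$ for each $u\in\{x,x',x-x'\}$. This is clear if $q=1$. Otherwise the three vectors lie in a plane, and some direction in that plane makes an angle of at least $\pi/6$ with each of the lines orthogonal to them.

On $\{0,x,x'\}$, the function $\varphi$ is therefore a $1$-Lipschitz function of $\ell\langle v,\cdot\rangle$. Extend the latter function to $\mathbb R$. By contraction, the left side is at most $E\Psi(\sup\{a+\ell\eta_0\langle v,x\rangle\})$.

This expression is convex and even in $v$, and $\|v\|_1\le2\sqrt q$. It is thus at most its value at $2\sqrt q$ times some coordinate vector. By Jensen's inequality, adding the other coordinates with independent signs can only increase it. □

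**Lemma 2.** *Let $t_0\in\mathcal T$ and $r\ge\delta\ge\delta_n(\mathcal T)$, with $\delta>0$. Let $\varphi_t=\varphi(O,Z,t(W))$, where $\varphi$ is $\ell$-Lipschitz in its last argument on $[-M,M]^q$. For any adaptive sequence of schemes, with probability at least $1-C/(n\delta^2)$,*
$$\sup_{t\in\mathcal T,\ \|t-t_0\|\le r}|\mathbb M_n(\varphi_t-\varphi_{t_0})|\le C\ell r\delta.$$

*Proof.* Index the functions by $u=(t-t_0)/2\in\mathcal T^\circ$, and write $\tilde\varphi_u=\varphi_t-\varphi_{t_0}$. This is a $2\ell$-Lipschitz function of $u(W)$ that vanishes at $0$. Put $\ell'=8\sqrt q\,\ell$. We claim that for $\Psi$ as above,
$$E\Psi\big(\sup_u\mathbb M_n\tilde\varphi_u\big)\le E\Psi\big(\ell'\,\Omega_n(r)\big).\tag{12}$$

Let $(\eta_i,W_i')$ be copies of the pairs of Section 2.3, independent of the trial. For $i=n,n-1,\dots,1$, we replace the $i$th martingale increment by $\ell'\langle\eta_i,u(W_i')\rangle$ and check that the expectation does not decrease.

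At stage $i$, condition on $O_1,\dots,O_{i-1}$ and on the pairs with index larger than $i$. All the other summands are then fixed, and $\Psi(\sup_u\cdot)$ is a convex function of the $i$th. Three successive replacements of that summand can only increase the expectation.

- By Jensen's inequality and symmetry, replace it by $\eta_0\{\tilde\varphi_u(O_i,Z_i)-\tilde\varphi_u(O_i'',Z_i'')\}$, where $(O_i'',Z_i'')$ is a conditionally independent copy.
- By convexity, replace this by $2\eta_0\tilde\varphi_u(O_i,Z_i)$.
- By Lemma 1, applied given $O_i$, replace this by $\ell'\langle\eta_i,u(W_i)\rangle$.

The conditional law of $W_i$ is $\mu$, so $W_i$ may now be exchanged for $W_i'$. This proves (12).

Take $\Psi(x)=(x-\ell'r\delta)_+^2$. By (2) and (11), the right side of (12) is at most $C\ell^2r^2/n$. Apply Markov's inequality at level $(\ell r\delta)^2$, then repeat the argument with $-\varphi$. □

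**Lemma 3.** *Let $\mathcal T$ be symmetric, with $\delta=\delta_n(\mathcal T)>0$. Let $\xi_1,\dots,\xi_n$ be random vectors bounded by a constant depending only on $M$. Suppose that, conditionally on $(\eta_j,W_j)_{j\le n}$, the vectors $\xi_i-\eta_i$ are martingale differences. Then, with probability at least $1-C/(n\delta^2)$, there is $t\in\mathcal T$ such that*
$$P_n\langle\xi,t\rangle\ge\delta^2/2\qquad\text{and}\qquad P_n|t|^2\le C\delta^2.$$

*Proof.* The variable $\Omega_n(\delta)$ has mean $\delta^2$ and, by (11), variance at most $C\delta^2/n$. Outside an event of probability $C/(n\delta^2)$, we can therefore choose $t$, as a function of $(\eta_j,W_j)_{j\le n}$ alone, with $\|t\|\le\delta$ and $P_n\langle\eta,t\rangle\ge3\delta^2/4$.

Lemma 2, applied to $x\mapsto|x|^2$, gives $P_n|t|^2\le C\delta^2$ outside another such event. Given the pairs, $P_n\langle\xi-\eta,t\rangle$ is then centered with variance at most $C\delta^2/n$. Chebyshev's inequality completes the proof. □

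**Lemma 4.**

*(a) If a linear space of dimension $k$ approximates each of $\phi_1,\dots,\phi_{p_n}$ uniformly within $a$, then*
$$\delta_n^2(\mathcal L_n)\le C\big(k/n+a\sqrt{\log(p_n)/n}\big).$$

*(b) Let $e_1,\dots,e_k$ be orthogonal functions of equal norm, with $\|e_j\|_\infty^2\le n\|e_j\|^2$. If $\mathcal L_n$ contains all the sums $\sum_j\pm e_j$, and $r>0$ is their common norm, then $\delta_n^2(\mathcal L_n)\ge\min\{r^2,k/(4n)\}$.*

*Proof.* (a) We may assume $\delta=\delta_n(\mathcal L_n)>0$. Given the covariates, identify functions with vectors of $\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto the linear space. For $t\in\mathcal L_n$,
$$P_n\eta t\le\{P_n(\Pi\eta)^2\}^{1/2}\{P_nt^2\}^{1/2}+M\max_{j\le p_n}|P_n\eta(\phi_j-\Pi\phi_j)|.$$
We have $EP_n(\Pi\eta)^2\le k/n$. Since $P_n(\phi_j-\Pi\phi_j)^2\le a^2$, the maximum has mean at most $a\sqrt{2\log(2p_n)/n}$. Symmetrization and contraction give
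$$E\sup_{t\in\mathcal L_n,\ \|t\|\le\delta}P_nt^2\le\delta^2+C\omega_n(\delta)\le C\delta^2.$$
Hence $\delta^2=\omega_n(\delta)\le C\delta\sqrt{k/n}+Ca\sqrt{\log(p_n)/n}$, which gives the claim.

(b) Let $\Xi_j=\sum_i\eta_ie_j(W_i)/\|e_j\|$. Then $E\Xi_j^2=n$ and $E\Xi_j^4\le4n^2$, so $E|\Xi_j|\ge\sqrt n/2$ by Hölder's inequality. Choosing the best signs gives $\omega_n(r)\ge\frac r2\sqrt{k/n}$. The same bound holds with any $r'\le r$ in place of $r$, because $\omega_n(r')/r'$ is non-increasing. Thus $\omega_n(r')>r'^2$ for all $0<r'<\min\{r,\frac12\sqrt{k/n}\}$. □
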